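\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\title{An Elementary Proof of the Excess-Risk Bound\\ for Bias-Corrected Data Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic minority samples balance a training set but distort its loss. Lyu, Ma, Zhang and Zhang correct this distortion with held-out majority data and bound the excess balanced risk of the resulting classifier. Their proof combines a ghost-sample symmetrization with McDiarmid's inequality. We replace both by one short induction on the sample size, whose step uses only the convexity of a norm and of the exponential function. An algebraic identity then gives the theorem. The complete proof takes about a page and quotes no concentration or symmetrization theorem. It yields the bound at full strength, with the unspecified constant equal to $\sqrt2$ times the upper bound on the loss.
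\end{abstract}

\section{Introduction}\label{sec:intro}

When one class is much rarer than the other, a classifier can have a small average loss and still perform badly on the rare class. A widely used remedy is to add synthetic minority samples until the classes have equal size, for example by SMOTE \citep{chawla}. These samples do not follow the true minority distribution, so the augmented loss is a biased estimate of the balanced risk.

Several recent papers quantify the cost of this mismatch. \citet{ahmad} prove uniform concentration and excess-risk bounds for SMOTE and for kernel-based oversampling. In \citet{xia}, the cost appears as a distance between the synthetic and true minority distributions. \citet{ma} study when augmentation can improve ranking-based and threshold-optimized metrics. The closest work to ours is \citet{lyu}, who estimate the bias on the majority class and use the estimate to correct the minority loss. Their main result, Theorem~3.1, bounds the excess balanced risk of the corrected minimizer by a bias-transfer error and five sampling terms.

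The probabilistic work in that theorem is done by a uniform deviation bound, their Lemma~2. Its proof follows the classical two-stage route for Rademacher bounds \citep{bartlett}, which current texts also follow \citep[Theorem~9.5]{bandeira}. The first stage bounds the mean of a supremum by introducing a ghost sample and swapping it at random with the data. The second bounds the deviation from that mean by the inequality of \citet{mcdiarmid}, whose usual proof needs a Doob martingale and Hoeffding's lemma. We know of no other proof of the theorem. Since its statement never mentions the mean of the supremum, it is natural to ask for a direct comparison between the tail and the Rademacher average.

We give such a comparison, using devices that have a history. Norms of independent sums were treated one summand at a time by \citet{yurinskii} and \citet{pinelis}. Bounding the exponential by a chord is due to \citet{hoeffding} and \citet{azuma}. An arbitrary shift is carried through the induction in the proof of the contraction principle \citep[Theorem~4.12]{ledoux}. Suprema in which only some summands carry random signs and a factor of two serve as potentials for online learning in \citet{rakhlin}. This note makes two contributions.

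{\bf One induction in place of two stages.} We bound the exponential moment of the uniform deviation directly in terms of the Rademacher average (Lemma~\ref{lem:main}). Each step exchanges one centered observation for twice its randomly signed version. The argument needs no ghost sample, no invariance of a joint law under swaps, and no martingale inequality.

{\bf A self-contained proof at full strength.} We deduce Theorem~3.1 of \citet{lyu} from the lemma, Markov's inequality and one identity. The coefficient of the bias-transfer error is unchanged, and the complexity and confidence terms enter additively, as they do in the original.

\section{Methodology}\label{sec:method}

This section recalls the setting and the estimator of \citet{lyu}. The data are $n$ i.i.d.\ pairs $(\bm X_i,Y_i)$ in $\mathcal X\times\{0,1\}$, where $\bm X_i$ has distribution $\mathcal P_y$ given $Y_i=y$. Class $y$ has $n_y$ observations, with $1\le n_1<n_0$. All probabilities and expectations are conditional on the labels.

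Independently of the covariates, the majority indices are split into a generation set and a correction set, the latter of size $n_{0c}\ge1$. A generator fitted to the minority class produces $\tilde n_1\ge1$ samples from a distribution $\tilde{\mathcal P}_1$. Fitted to the generation set, it produces $\tilde n_0\ge1$ samples from a distribution $\tilde{\mathcal P}_0$. Both distributions depend on the data.

Let $\F$ be a class of prediction functions with losses $\ell_f(\bm x,y)$. We regard every risk as a function on $\F$ and write $\|u\|=\sup_{f\in\F}|u(f)|$. For $y\in\{0,1\}$, put
\[
\mu_y(f)=\E_{\bm X\sim\mathcal P_y}\ell_f(\bm X,y),\qquad
\nu_y(f)=\E_{\bm X\sim\tilde{\mathcal P}_y}\ell_f(\bm X,y),\qquad
\Delta_y=\mu_y-\nu_y .
\]
Let $\hat\mu_y$ and $\hat\nu_y$ be the average losses over the real and the synthetic samples of class $y$, and let $\hat\mu_c$ be the average loss over the correction set. Then $\hat\mu_c-\hat\nu_0$ estimates the majority bias $\Delta_0$. The bias-corrected loss and the balanced risk are
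\begin{equation}\label{eq:loss}
L^{\rm bc}=\frac{n_1\hat\mu_1+n_0\hat\mu_0+\tilde n_1(\hat\nu_1+\hat\mu_c-\hat\nu_0)}{n+\tilde n_1},
\qquad
L^*=\frac{\mu_1+\mu_0}{2}.
\end{equation}
Their minimizers over $\F$ are denoted by $\widehat f^{\rm bc}$ and $f^*$.

Like \citet{lyu}, we take these minima to be attained and treat suprema over $\F$ as measurable. The latter is automatic if $\F$ is countable, or if the loss is bounded and continuous in a parameter ranging over a separable metric space. Expectations of random functions on $\F$ are taken pointwise.

\section{Theoretical Properties}\label{sec:theory}

We state the assumptions, then the comparison lemma, and then the excess-risk bound. The proofs are in Appendix~\ref{sec:proof}. Each assumption below is implied by the one with the same number in \citet{lyu}. The first two limit the size of the loss and the richness of the class.

\begin{assumption}[Bounded loss]\label{a:bounded}
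There is a constant $M_\varepsilon>0$ with $0\le\ell_f(\bm x,y)\le M_\varepsilon$ for all $f$, $\bm x$ and $y$.
\end{assumption}

\begin{assumption}[Function class complexity]\label{a:complexity}
There is a deterministic $C_\F>0$ such that, for all $m\ge1$ and $y\in\{0,1\}$,
\begin{equation}\label{eq:rad}
\E\sup_{f\in\F}\Big|\sum_{i=1}^m\sigma_i\,\ell_f(\bm Z_i,y)\Big|\le M_\varepsilon C_\F\sqrt m
\end{equation}
holds for $Q=\mathcal P_y$ and for almost every realization of $Q=\tilde{\mathcal P}_y$. Here the $\bm Z_i$ are i.i.d.\ from $Q$, and the $\sigma_i$ are i.i.d.\ uniform signs independent of them.
\end{assumption}

The third assumption describes how each synthetic sample is drawn. It places no restriction on the dependence between different samples.

\begin{assumption}[Synthetic conditional independence]\label{a:synthetic}
A random object $\G$, the fitted generator, determines $\tilde{\mathcal P}_y$ and $\tilde n_y$ for $y\in\{0,1\}$. Given $\G$, the synthetic samples of class $y$ are i.i.d.\ from $\tilde{\mathcal P}_y$.
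\end{assumption}

The last assumption allows the majority bias to stand in for the minority bias.

\begin{assumption}[Uniform bias transfer]\label{a:transfer}
There is a constant $\varepsilon_{\rm BT}\ge0$ with $\|\Delta_1-\Delta_0\|\le\varepsilon_{\rm BT}$ almost surely.
\end{assumption}

Our probabilistic tool is the following inequality.

\begin{lemma}[Exponential comparison]\label{lem:main}
Let $\lambda>0$, let $\xi_1,\dots,\xi_m$ be independent random functions from $\F$ to $[0,\lambda]$, and let $\sigma_1,\dots,\sigma_m$ be i.i.d.\ uniform signs independent of them. For every bounded $v:\F\to\mathbb R$,
\[
\E\exp\Big\|v+\sum_{i=1}^m(\xi_i-\E\xi_i)\Big\|
\le(\cosh\lambda)^m\exp\Big(\E\Big\|v+2\sum_{i=1}^m\sigma_i\xi_i\Big\|\Big).
\]
\end{lemma}

On the right, the expectation is inside the exponential, so Assumption~\ref{a:complexity} applies to it as it stands. We use the lemma only with $v=0$. The shift is there for the induction: it absorbs the other summands and reduces the claim to a statement about a single observation.

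\begin{theorem}[\citealp{lyu}]\label{thm:main}
Suppose Assumptions~\ref{a:bounded}--\ref{a:transfer} hold and $\tilde n_1=n_0-n_1$. Put $C=\sqrt2\,M_\varepsilon$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$ given the labels,
\begin{align*}
L^*(\widehat f^{\rm bc})-L^*(f^*)\le{}&\frac{n_0-n_1}{n_0}\,\varepsilon_{\rm BT}\\
&+C\Big(2C_\F+\sqrt{\log(12/\alpha)}\Big)
\Big\{\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_0}}+\frac1{\sqrt{n_{0c}}}+\frac1{\sqrt{\tilde n_1}}+\frac1{\sqrt{\tilde n_0}}\Big\}.
\end{align*}
\end{theorem}

The original statement also assumes that $c_1\le n_1/n\le c_2$ for some $0<c_1<c_2<1/2$, and that the correction sample is independent of the generator and its output. It asserts the same inequality for some $C=C(M_\varepsilon,c_1,c_2)$, and is therefore contained in Theorem~\ref{thm:main}. We claim no credit for dropping these conditions, since an inspection of the original proof shows that it can do without them too.

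\section{Discussion}

Our proof keeps the elementary outer steps of \citet{lyu}: the basic inequality for empirical risk minimization, the split into five averages, and a union bound. It replaces their uniform deviation argument, together with the theorem that this argument imports. Table~\ref{tab:compare} lists what each proof needs when nothing is left to a citation.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
\toprule
Classical route & This note\\
\midrule
Ghost sample, invariance of the joint law under swaps, and splitting of the symmetrized sum
& Convexity at one midpoint, \eqref{eq:mid}\\[4pt]
Bounded differences, Doob martingale, ranges of its increments, and Hoeffding's lemma
& The triangle inequality and one chord, \eqref{eq:chord}\\[4pt]
One pass over the sample for the mean and another for the tail
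& One induction\\
\bottomrule
\end{tabular}
\end{table}

The contribution is the proof, and it has two limitations. (i) Lemma~\ref{lem:main} is no stronger than what the classical tools give together. (ii) The chord costs a factor of two in the numerical coefficient of the confidence term, which the theorem's original statement leaves unspecified. This factor can be recovered by quoting Hoeffding's lemma: $\E e^W\le e^{\E W+\lambda^2/8}$ whenever $W$ lies in an interval of length $\lambda$. The variable $W$ in \eqref{eq:chord} has this property, because any two values of $\xi$ are within $\lambda$ in norm. The lemma then holds with $e^{\lambda^2/8}$ in place of $\cosh\lambda$, and \eqref{eq:final} holds with $\sqrt{\log(5/\alpha)/2}$ in place of $t$.

\newpage
\appendix

\section{Proofs of Main Results}\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
We use induction on $m$. For $m=0$ the two sides are equal. For $m\ge1$, put $\xi=\xi_m$ and, for bounded $u:\F\to\mathbb R$,
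\[
\phi(u)=\E\Big\|v+u+2\sum_{i<m}\sigma_i\xi_i\Big\|.
\]
Fix $\xi$ and apply the induction hypothesis with the shift $v+\xi-\E\xi$. After averaging over $\xi$, it remains to show that
\begin{equation}\label{eq:step}
\E\,e^{\phi(\xi-\E\xi)}\le e^{\E\phi(2\sigma_m\xi)}\cosh\lambda .
\end{equation}
By the triangle inequality, $\phi$ is convex and $1$-Lipschitz. Subtracting a constant from $\phi$ does not affect \eqref{eq:step}, so assume $\phi(0)=0$. Then $W=\phi(\xi-\E\xi)$ lies in $[-\lambda,\lambda]$, and $b=\E\phi(2\sigma_m\xi)\ge\phi(0)=0$ by convexity. Since $\xi-\E\xi$ is the midpoint of $2\xi$ and $-2\E\xi$,
\begin{equation}\label{eq:mid}
\E W\le\tfrac12\E\phi(2\xi)+\tfrac12\phi(-2\E\xi)\le\tfrac12\E\phi(2\xi)+\tfrac12\E\phi(-2\xi)=b,
\end{equation}
where the second step uses $\|h-2\E\xi\|\le\E\|h-2\xi\|$ for each fixed $h$. On $[-\lambda,\lambda]$ the exponential lies below its chord, and $\sinh\lambda\le\lambda\cosh\lambda$. Hence
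\begin{equation}\label{eq:chord}
\E e^W\le\cosh\lambda+\frac{\sinh\lambda}{\lambda}\,\E W\le(1+b)\cosh\lambda\le e^b\cosh\lambda,
\end{equation}
which is \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\rho=(n_0-n_1)/n_0\in(0,1)$. Since $n+\tilde n_1=2n_0$, definition \eqref{eq:loss} reads
\[
2L^{\rm bc}=(1-\rho)\hat\mu_1+\hat\mu_0+\rho(\hat\nu_1+\hat\mu_c-\hat\nu_0).
\]
The same combination of population losses is
\[
2L^*+\rho(\Delta_0-\Delta_1)=(1-\rho)\mu_1+\mu_0+\rho(\nu_1+\mu_0-\nu_0).
\]
We compare the right-hand sides term by term.

Let $\hat\mu$ be any one of the five averages and $\mu$ its population counterpart. If the sample is synthetic, condition on $\G$. Then $\hat\mu(f)=m^{-1}\sum_{i=1}^m\ell_f(\bm Z_i,y)$ for an i.i.d.\ sample satisfying \eqref{eq:rad}. Put $T=\sqrt m\,\|\hat\mu-\mu\|/M_\varepsilon$ and $t=\sqrt{2\log(5/\alpha)}$. Apply Lemma~\ref{lem:main} with $v=0$, $\lambda=t/\sqrt m$ and $\xi_i(f)=\lambda\,\ell_f(\bm Z_i,y)/M_\varepsilon$. As $\cosh\lambda\le e^{\lambda^2/2}$, it gives $\E e^{tT}\le e^{t^2/2+2tC_\F}$. By Markov's inequality,
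\[
\mathbb P(T>2C_\F+t)\le e^{-t^2/2}=\alpha/5 .
\]
For a synthetic sample, averaging over $\G$ removes the conditioning.

Thus, with probability at least $1-\alpha$, all five averages satisfy $T\le2C_\F+t$. On this event, use $L^{\rm bc}(\widehat f^{\rm bc})\le L^{\rm bc}(f^*)$, subtract the two identities above, and apply Assumption~\ref{a:transfer}:
\begin{equation}\label{eq:final}
\begin{split}
L^*(\widehat f^{\rm bc})-L^*(f^*)&\le2\|L^{\rm bc}-L^*\|\\
&\le\rho\,\varepsilon_{\rm BT}+M_\varepsilon(2C_\F+t)
\Big\{\frac{1-\rho}{\sqrt{n_1}}+\frac1{\sqrt{n_0}}+\frac{\rho}{\sqrt{\tilde n_1}}+\frac{\rho}{\sqrt{n_{0c}}}+\frac{\rho}{\sqrt{\tilde n_0}}\Big\}.
\end{split}
\end{equation}
Every numerator in the braces is at most $1$, and $2C_\F+t\le\sqrt2\,\big(2C_\F+\sqrt{\log(12/\alpha)}\big)$. The theorem follows.
\end{proof}

\end{document}
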